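\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Active set recovery at a data-chosen level:\\
exact minimax risk without a strong signal condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belitser and Nurushev attach to every signal a nested family of \emph{active sets}, indexed by a penalty level. They recover these sets when the family is constant over a long interval of levels. We ask whether, for an arbitrary signal, \emph{some} member of the family can be recovered if its level may be chosen from a prescribed window. The answer is governed by one number $\lambda$, the logarithm of the sparsity divided by the width of the window. For non-normal, possibly dependent noise $\xi$, we bound the multiple testing risk integrated along the family. It follows that a random level has risk $O(\lambda)$ for every signal. For i.i.d.\ symmetric sub-Gaussian noise and a fixed window, the minimax relative Hamming risk is $\E\sinh(\lambda|\xi_1|)/\E\cosh(\lambda\xi_1)+o(1)$. It is attained without knowledge of the sparsity or the noise law. For normal noise the value is $2\Phi(\lambda)-1+o(1)$, also for growing windows and non-sparse signals, and this is the critical relative radius of honest Hamming confidence balls.
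\end{abstract}

\section{Introduction}

In a large screening study, the effects seldom fall into two well separated groups. More often they decay gradually, and the border between relevant and irrelevant variables is a convention. An investigator may accept any border within a reasonable range, provided that the reported list is, up to a small fraction of errors, the list of variables above that border. We determine when such a list can be produced, and how small the fraction can be.

\subsection{The observations model and the question}
We observe
\begin{equation}\label{model}
X_i=\theta_i+\xi_i,\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
where $\theta\in\R^n$ is unknown and the noise intensity has been scaled to one. Let $\ell(x)=x\log(e^2n/x)$, $\ell(0)=0$. For a \emph{level} $a>0$ and $x\in\R^n$, let
\begin{equation}\label{crit}
I(a,x)\in\arg\max_{I\subseteq[n]}\Big\{\sum_{i\in I}x_i^2-a^2\ell(|I|)\Big\},
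\end{equation}
with ties resolved by any measurable rule. Belitser and Nurushev \cite{BN21} call $I_*(a)=I(a,\theta)$ the \emph{active set} and $\tilde I(a)=I(a,X)$ the \emph{preselector}; their constant $A$ is our $a^2$. The active set is defined for every signal. Their bounds on the Hamming risk and the multiple testing risk, and their confidence balls, require more: $I_*(a_0)=I_*(a_1)$ for two sufficiently distant levels $a_0<a_1$. This strong signal condition defines their class $\Theta(K)$.

For a level fixed in advance, some condition is needed. The signals $(a\sqrt{\ell(1)}\pm\varepsilon,0,\dots,0)$ have active sets $\{1\}$ and $\varnothing$, and in normal noise they become indistinguishable as $\varepsilon\to0$. But nothing singles out a particular level, which suggests the following question.

\begin{quote}
\emph{Given a window $[a_0,a_1]$ and no separation condition on $\theta$, can one find a level $\hat a\in[a_0,a_1]$ and a set $\hat I$ that nearly equals $I_*(\hat a)$?}
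\end{quote}

A \emph{procedure} is a possibly randomized pair $(\hat I,\hat a)$ with $\hat a\in[a_0,a_1]$. Its target always lies between $I_*(a_1)$ and $I_*(a_0)$, so it is the target of \cite{BN21} whenever their condition holds. We count errors of both kinds per discovery:
\[
L(I,J)=1\wedge\frac{|I\triangle J|}{|I|\vee1},\qquad
R_n=\inf_{(\hat I,\hat a)}\ \sup_{\theta\in\ell_0[s]}\E_\theta L\big(\hat I,I_*(\hat a)\big).
\]
Here $\ell_0[s]$ is the set of vectors with at most $s$ non-zero entries, so $\ell_0[n]=\R^n$. For $r<1$, the event $\{L\le r\}$ says that the Hamming ball with center $\hat I$ and radius $r|\hat I|$ covers the target.

\subsection{Related results in the literature}
The sharp theory of variable selection concerns the support of $\theta$. Its minimax Hamming risk under a lower bound on the non-zero entries was found in \cite{BNST}; see also \cite{BMNT}. Abraham, Castillo and Roquain \cite{ACR} proved that the minimax multiple testing risk tends to $1-\Phi(b)$ when these entries exceed $\sqrt{2\log(n/s)}+b$, and they extended the result to unequal signal strengths. The sparse confidence sets of \cite{NC} also rely on a minimal signal strength. In these works the risk is small only if most of the non-zero entries are far from zero.

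The penalty in \eqref{crit} comes from model selection \cite{BM}. For arbitrary $\theta$, the results of \cite{BN20,BN21} locate the selected set loosely. In particular, Theorem 2 of \cite{BN21} bounds false positives relative to $I_*(a_0)$ and false negatives relative to $I_*(a_1)$. Coordinates between these two sets may be classified in any way.

Hall and Miller \cite{HM} related the reliability of the top of a noisy ranking to the tail of the distribution of the effects, including exponential tails. Zhu and Wang \cite{ZW} choose the length of a private top-$k$ list by looking for a large gap. Moving a cut to make it stable is an old idea in algorithms. We borrow from region growing \cite{LR}, exponential shifts \cite{MPX} and the random thresholds of replicable learning \cite{ILPS}. We know of no earlier minimax result for the question above.

\subsection{The scope}
Define the width of the window on the scale of the observations, and the ratio that governs the problem:
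\begin{equation}\label{lambda}
W=(a_1-a_0)\sqrt{\log(en)},\qquad \lambda_n=\frac{\log(es)}{W}.
\end{equation}
The role of $\lambda_n$ can be understood as follows. As a threshold descends through an interval of length $W$, the number of effects above it grows at most from $1$ to $s$. Somewhere its logarithmic growth rate is at most $\lambda_n$, and there only a fraction of order $\lambda_n$ of the effects is within reach of the noise. A proof must also deal with the concavity of the penalty, because of which a slight perturbation of $\theta$ can change $I_*(a)$ completely.

We first show, under the noise condition of \cite{BN21}, that for \emph{every} signal the preselector is accurate outside a set of levels of controlled length. We then find the exact asymptotics of $R_n$. For standard normal noise,
\[
R_n=2\Phi(\lambda_n)-1+o(1),\qquad 1\le s\le n .
\]
Thus with constant levels, as in \cite{BN21}, the strong signal condition can be dropped if and only if $\log s=o(\sqrt{\log n})$. On all of $\R^n$, it can be dropped if and only if $a_1^2/\log n\to\infty$.

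\subsection{Organization of the rest of the paper}
Section \ref{sec:pre} contains the notation and assumptions. The procedures and upper bounds are in Section \ref{sec:main}. Section \ref{sec:disc} gives the matching lower bound and the resulting phase transition. The theorems are proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Let $\Phi$ be the standard normal distribution function, and $\|x_T\|^2=\sum_{i\in T}x_i^2$. Put $z_i=|\theta_i|$, $y_i=|X_i|$ and
\[
S_t=\{i:z_i>t\},\quad \hat S_t=\{i:y_i>t\},\quad N(t)=|S_t|,\quad \hat N(t)=|\hat S_t| .
\]
For $k\in[n]$, let $u_k=\ell'(k)=\log(en/k)\ge1$ and $d_k=\ell(k)-\ell(k-1)$. Set $u_0=d_1=u_1+1$. By concavity, $d_{k+1}<u_k<d_k\le\ell(k)/k=u_k+1$. Positive constants $c,C$ may change from line to line.

The multiple testing risk is the sum of the false discovery and non-discovery rates,
\[
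\mathrm{MTR}(I,J)=\E_\theta\Big[\frac{|I\setminus J|}{|I|\vee1}+\frac{|J\setminus I|}{|J|\vee1}\Big].
\]
With $D=|I\triangle J|/(|I\cup J|\vee1)$, both the bracket and $L(I,J)$ lie in $[D,2D]$. Hence
\begin{equation}\label{equiv}
\tfrac12\E_\theta L\le \mathrm{MTR}\le2\E_\theta L,\qquad L(I,J)\le\frac{4|I\triangle J|}{|J|+1}.
\end{equation}

In asymptotic statements $n\to\infty$, while $a_0$ and the law of $\xi_1$ are fixed. The parameters $s\in[n]$ and $a_1$ may depend on $n$, subject to $\liminf(a_1-a_0)>0$. In particular, $W\to\infty$.

\subsection{Properties of the active set}
Let $I=I(a,x)$ and $k=|I|$. Comparing $I$ with $I\setminus T$ and $I\cup T$ gives
\begin{equation}\label{opt}
\begin{aligned}
\|x_T\|^2&\ge a^2[\ell(k)-\ell(k-|T|)] &&\text{for } T\subseteq I,\\
\|x_T\|^2&\le a^2[\ell(k+|T|)-\ell(k)] &&\text{for } T\subseteq [n]\setminus I .
\end{aligned}
\end{equation}
Taking singletons for $T$, we obtain
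\begin{equation}\label{level}
I(a,x)=\{i:|x_i|>a\sqrt{u_k}\}.
\end{equation}
For $b<a$, adding the optimality inequalities of $I(a,x)$ and $I(b,x)$ gives $|I(a,x)|\le|I(b,x)|$. By \eqref{level}, this means $I(a,x)\subseteq I(b,x)$.

\subsection{Conditions on the noise}
The first condition is the one used in \cite{BN21}. It allows dependence, non-zero means and a noise law that depends on $\theta$.

\medskip\noindent
{\sc Assumption (A1).} There are $C_\xi,H_\xi,\alpha_\xi>0$ such that, for all $\theta$, $I\subseteq[n]$ and $M\ge0$,
\[
\PP_\theta\big(\|\xi_I\|^2\ge C_\xi|I|+M\big)\le H_\xi e^{-\alpha_\xi M}.
\]

For exact constants we use a stronger condition, which implies (A1) by Markov's inequality.

\medskip\noindent
{\sc Assumption (A2).} The $\xi_i$ are i.i.d., symmetric and non-degenerate, their law does not depend on $\theta$, and $\E\exp(\xi_1^2/a_0^2)<\infty$.

\medskip
For standard normal noise, (A2) means $a_0>\sqrt2$. Under (A2), define
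\begin{equation}\label{rho}
\rho(\lambda)=\frac{\E\sinh(\lambda|\xi_1|)}{\E\cosh(\lambda\xi_1)}
=\frac{\E|e^{\lambda\xi_1}-1|}{\E e^{\lambda\xi_1}}
=\frac{p_\lambda+q_\lambda}{1-p_\lambda+q_\lambda},
\end{equation}
where $p_\lambda=\E(1-e^{\lambda\xi_1})_+\le\frac12$ and $q_\lambda=\E(e^{\lambda\xi_1}-1)_+$. The expression $(p+q)/(1-p+q)$ is non-decreasing in $p\le\frac12$ and in $q$. The function $\rho$ increases continuously from $0$ to $1$, and $\rho(\lambda)\sim\lambda\E|\xi_1|$ as $\lambda\to0$. For standard normal noise $\rho(\lambda)=2\Phi(\lambda)-1$, and for random signs $\rho(\lambda)=\tanh\lambda$.

\section{Main results}\label{sec:main}

\subsection{Control of the preselector along the path}
The first result is non-asymptotic and places no condition on the signal.

\begin{theorem}\label{th1}
Assume {\rm(A1)}. There are $\bar a$ and $C$, depending only on the constants in {\rm(A1)}, such that for all $n$, $\theta\in\R^n$ and $a_0\ge\bar a$,
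\[
\int_{a_0}^\infty\E_\theta L\big(\tilde I(a),I_*(a)\big)\,da\le C\,\frac{\log(es_\theta)}{\sqrt{\log(en)}},
\qquad s_\theta=|I_*(a_0/2)|\vee1 .
\]
\end{theorem}

The preselector and its target have the same level here, and $s_\theta\le s$ on $\ell_0[s]$. By \eqref{equiv} and Markov's inequality, we obtain the following.

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{th1}, draw $\hat a$ uniformly from $[a_0,a_1]$, independently of $X$, and let $\hat I=\tilde I(\hat a)$. For all $\theta\in\R^n$ and $r\in(0,1)$,
\[
\mathrm{MTR}\big(\hat I,I_*(\hat a)\big)\le \frac{2C\log(es_\theta)}{W},\qquad
\PP_\theta\big(|\hat I\triangle I_*(\hat a)|>r|\hat I|\big)\le\frac{C\log(es_\theta)}{rW}.
\]
\end{corollary}

\subsection{A sharp adaptive procedure for a fixed window}
To reach the exact constant, we let the data influence the level. For $W>256$, set
\[
h=W^{3/4},\quad t_-=a_0\sqrt{u_1}+2h,\quad t_+=a_1\sqrt{u_1}-h,\quad \hat s=\hat N(a_0\sqrt{u_1})\vee1 .
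\]
Let $\hat\mu$ be the smallest positive multiple of $h^{-1/2}$ with $\hat\mu(W-4h)\ge\log\hat s$. Let $g_\mu$ be the continuous function that equals $1$ on $[t_+,\infty)$ and whose logarithm has slope $h^{-1/2}$ on $[t_+-h,t_+]$ and slope $\mu$ on $(-\infty,t_+-h]$. Draw $\hat t\in[t_-,t_+]$ from the density proportional to $(\hat N(t)\vee1)\,g'_{\hat\mu}(t)$, and put
\begin{equation}\label{proc1}
\hat I=\hat S_{\hat t},\qquad \hat a=a_1\wedge\frac{\hat t}{\sqrt{u_{|\hat I|\vee1}}}\in[a_0,a_1].
\end{equation}
This procedure uses neither $s$ nor the law of the noise.

\begin{theorem}\label{th2}
Assume {\rm(A2)} and let $a_1>a_0$ be fixed. For every sequence $s=s_n$, the procedure \eqref{proc1} satisfies
\[
\sup_{\theta\in\ell_0[s]}\E_\theta L\big(\hat I,I_*(\hat a)\big)\le\rho(\lambda_n)+o(1).
\]
\end{theorem}

\subsection{Uncertainty quantification for arbitrary windows}
When $\log s\asymp\log n$, the window has to grow, and a new difficulty appears. The path $a\mapsto I_*(a)$ may jump over the sets $S_t$ that are easy to recover. For normal noise we overcome this by a second criterion, whose penalty is more concave than $\ell$.

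Fix constants $\mu>0$ and $\beta_1>\beta_0\ge a_0$. Draw $\beta$ uniformly from $[\beta_0,\beta_1]$ and define
\begin{equation}\label{tau}
\tau_j=\beta\sqrt{u_j}+\mu^{-1}\log(s/j),\qquad j\in[s].
\end{equation}
Let $M_\vartheta(t)=\E_\vartheta\hat N(t)$. Choose $\check\theta\in\ell_0[s]$ that minimizes $\sup_t|\hat N(t)^{1/4}-M_\vartheta(t)^{1/4}|$ up to an additive error of $1$. This is a minimum distance estimator in the spirit of \cite{DK}; a search over a countable dense set makes it measurable. Let $\check z_1\ge\check z_2\ge\dots$ be the ordered $|\check\theta_i|$, and put
\begin{equation}\label{proc2}
\hat k\in\arg\max_{0\le k\le s}\sum_{j\le k}(\check z_j^2-\tau_j^2),\quad
\hat t=\tau_{\hat k\vee1},\quad \hat I=\hat S_{\hat t},\quad \hat a=\frac{\hat t}{\sqrt{u_{\hat k\vee1}}}.
\end{equation}

\begin{theorem}\label{th3}
Let the $\xi_i$ be independent standard normal and $a_0>\sqrt2$. For every $\varepsilon>0$,
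\[
\inf_{(\hat I,\hat a)}\ \sup_{\theta\in\ell_0[s]}
\PP_\theta\Big(L\big(\hat I,I_*(\hat a)\big)>2\Phi(\lambda_n)-1+\varepsilon\Big)\to0 .
\]
If $\lambda_n$ has a finite limit and $a_1$ has a finite or infinite limit, the convergence is achieved by \eqref{proc2} with suitable constants $\mu,\beta_0,\beta_1$.
\end{theorem}

\begin{remark}
The procedure \eqref{proc2} uses the bound $s$. With $s=n$ it needs no information on the signal, and the resulting confidence ball is honest on all of $\R^n$.
\end{remark}

\section{Discussion: optimality, phase transition}\label{sec:disc}

\subsection{Lower bound}
The next bound holds even if the noise law is known and the level is chosen afterwards by an oracle that sees $\theta$. The least favorable signals have exponentially distributed effects.

\begin{theorem}\label{th4}
Assume {\rm(A2)}, $\lambda_n=O(1)$ and $s\ge W^5$. Let $\lambda_n'=W^{-1}\log(s/W^4)$. For every $\varepsilon>0$,
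\[
\inf_{\hat I}\ \sup_{\theta\in\ell_0[s]}
\PP_\theta\Big(\min_{a\in[a_0,a_1]}L\big(\hat I,I_*(a)\big)\ge(1-\varepsilon)\rho(\lambda_n')\Big)\to1,
\]
where the infimum is over all, possibly randomized, selectors.
\end{theorem}

\subsection{Phase transition}
If $s\ge W^5$, then $\lambda_n'\ge\lambda_n/6$ for large $n$. If $\lambda_n\to\lambda\in(0,\infty)$, then $s\ge W^5$ eventually and $\lambda_n'\to\lambda$. If $\lambda_n\to\infty$, Theorem \ref{th4} applies to the smaller sparsity $\lfloor e^{\Lambda W}\rfloor$ for every fixed $\Lambda>0$. Arguing along subsequences and using the upper bounds, we obtain the answer to our question.

\begin{corollary}\label{cor2}
Assume {\rm(A2)}.
\begin{itemize}
\item[\rm(i)] If $a_1$ is fixed, or if the noise is standard normal, then $R_n=\rho(\lambda_n)+o(1)$.
\item[\rm(ii)] If $a_0\ge\bar a$, then $R_n\to0$ if and only if $\lambda_n\to0$. If also $s\ge W^5$, then $R_n\asymp\lambda_n\wedge1$. Both claims hold for the minimax $\mathrm{MTR}$ as well.
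\item[\rm(iii)] Let the noise be standard normal, $\lambda_n\to\lambda$ and $r\in(0,1)$. Then
\[
\sup_{(\hat I,\hat a)}\ \inf_{\theta\in\ell_0[s]}\PP_\theta\big(|\hat I\triangle I_*(\hat a)|\le r|\hat I|\big)\to
\begin{cases}1,& r>2\Phi(\lambda)-1,\\ 0,& r<2\Phi(\lambda)-1.\end{cases}
\]
\end{itemize}
\end{corollary}

For a fixed window and $\log s\sim\kappa\sqrt{\log n}$, the limiting risk is $\rho(\kappa/(a_1-a_0))$. In particular it equals $1$ for polynomial sparsity, so in that regime a restriction such as $\theta\in\Theta(K)$ cannot be avoided by tuning constants.

For $s=n$, normal noise and $a_1=\kappa\sqrt{\log n}$, the limiting risk is $2\Phi(1/\kappa)-1$. By \eqref{level}, the effects that are then guaranteed to belong to the target are those above $(\kappa+o(1))\log n$. Without separation, the relevant signal size is therefore $\log n$, in place of the familiar $\sqrt{2\log n}$.

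\begin{remark}
Part (ii), applied with $a_1-a_0=1\vee(\log(es)/\sqrt{u_1})$, shows that the order of the bound in Theorem \ref{th1} is optimal over $\ell_0[s]$ whenever $s\ge\log^{5/2}(en)$.
\end{remark}

\begin{remark}
These are worst-case results, and on $\Theta(K)$ the rates of \cite{BN21} can be much faster. We have not determined the exact constant for the MTR, the exact constant for non-normal noise with a growing window, or the precise order of $R_n$ when $s<W^5$.
\end{remark}

\section{Proofs of the theorems}\label{sec:proofs}

In the first three proofs we label the coordinates so that $z_1\ge\dots\ge z_n$. By \eqref{level}, every active set is then an initial segment of $[n]$. Symbols introduced within a proof are local to it.

\begin{proof}[Proof of Theorem \ref{th1}]
Put $s=s_\theta$ if $s_\theta\le\sqrt n$, and $s=n$ otherwise. Since $\log(es)\le2\log(es_\theta)$, it suffices to prove the bound with $s$. Define the exit levels
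\[
b_i=\sup\{b>0:i\in I_*(b)\},\qquad \sup\varnothing=0 .
\]
They are non-increasing in $i$, and $b_i\le a_0/2$ for $i>s$. Let $m=(2s)\wedge n$ and $v_i=u_{i\wedge m}$. If $s\le\sqrt n$, then $v_i\ge u_1/4$ for all $i$. By (A1) for singletons,
\begin{equation}\label{cubic}
\E_\theta\big(1+\xi_i^2r-r^3/3\big)_+\le Ce^{-cr^2},\qquad r\ge0 .
\end{equation}
Fix $a\ge a_0$, and write $I=\tilde I(a)$, $k=|I_*(a)|\le s$ and $\delta_i=|a-b_i|$.

\emph{Step 1: false positives.}
For $0<b<a$, let $T_b=I\setminus I_*(b)$ and $\Lambda_b=\ell(|I|)-\ell(|I|-|T_b|)$. Since $|I|-|T_b|\le|I_*(b)|$, concavity and \eqref{opt} give $\|X_{T_b}\|^2\ge a^2\Lambda_b$ and $\|\theta_{T_b}\|^2\le b^2\Lambda_b$. Thus
\begin{equation}\label{basic}
\|\xi_{T_b}\|^2\ge(a-b)^2\Lambda_b .
\end{equation}
If $|I|=j>m$, then $|T_{a/2}|\ge j/2$, and so $\|\xi_I\|^2\ge a^2ju_j/8$. We have $\binom nj\le e^{ju_j}$ and $ju_j\ge u_1$. For large $\bar a$, (A1) and the union bound therefore yield
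\begin{equation}\label{big}
\PP_\theta(|I|>m)\le Ce^{-ca^2u_1}.
\end{equation}

Suppose $|I|\le m$. The $p$-th smallest element $i$ of $T_b$ satisfies $i\ge|I_*(b)|+p$, so $|I|-|T_b|+p\le i\wedge m$. Hence $\Lambda_b=\sum_p d_{|I|-|T_b|+p}\ge\sum_{i\in T_b}v_i$, and \eqref{basic} gives
\[
\sum_{i\in T_b}\big[\xi_i^2-(a-b)^2v_i\big]\ge0 .
\]
Every $T_b$ is contained in $T=I\setminus I_*(a)$. An index $i\in T$ belongs to $T_b$ for $b_i<b<a$, and not for $b<b_i$. Integrating over $b\in(0,a)$, with $r_i=\sqrt{v_i}\,\delta_i$, we get
\[
\sum_{i\in T}v_i^{-1/2}\big(\xi_i^2r_i-r_i^3/3\big)\ge0 .
\]
For $i>k$, the numbers $\gamma_i=(v_{k+1}/v_i)^{1/2}$ satisfy $1\le\gamma_i\le i/(k+1)$. Consequently $|T|\le\sum_{i\in T}\gamma_i(1+\xi_i^2r_i-r_i^3/3)$. By \eqref{cubic},
\begin{equation}\label{fp}
\E_\theta|I\setminus I_*(a)|\,1\{|I|\le m\}\le C\sum_{i>k}\frac{i}{k+1}\,e^{-cv_i\delta_i^2}.
\end{equation}

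\emph{Step 2: false negatives.}
For $b>a$, let $T_b=I_*(b)\setminus I$. Exchanging the roles of $X$ and $\theta$ in \eqref{basic} gives
\[
\|\xi_{T_b}\|^2\ge(b-a)^2\big[\ell(|I_*(b)|)-\ell(|I_*(b)|-|T_b|)\big]\ge(b-a)^2u_k|T_b| .
\]
We integrate over $b>a$ and argue as in Step 1, with $u_k$ in place of every $v_i$. This gives
\begin{equation}\label{fn}
\E_\theta|I_*(a)\setminus I|\le C\sum_{i\le k}e^{-cu_k\delta_i^2}.
\end{equation}

\emph{Step 3: integration over the level.}
Indices $i>s$ occur only if $s\le\sqrt n$, and they have $\delta_i\ge a/2$. For large $\bar a$ they contribute at most $Ce^{-ca^2u_1}$ to \eqref{fp}. For $i\le s$ we have $r_i=\sqrt{u_i}\,\delta_i$. By \eqref{equiv} and \eqref{big}--\eqref{fn}, for some $c_0>0$,
\begin{equation}\label{point}
\E_\theta L(I,I_*(a))\le Ce^{-c_0a^2u_1}+C\sum_{i\le k}\frac{e^{-c_0u_k\delta_i^2}}{k}
+C\sum_{k<i\le s}\frac{i\,e^{-c_0r_i^2}}{(k+1)^2}.
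\end{equation}
In the first sum put $w=\log(k/i)$. Since $u_i\le(1+w)u_k$, its $i$-th term is at most
\[
i^{-1}\exp\{-w-c_0r_i^2/(1+w)\}\le i^{-1}\exp\{1-2\sqrt{c_0}\,r_i\}.
\]
In the second sum put $w=\log(i/(k+1))$, so that its $i$-th term is $i^{-1}e^{2w-c_0r_i^2}$. Call $a$ \emph{bad} if some $i\in(k,s]$ has $w\ge1$ and $c_0r_i^2\le4w$. If $a$ is not bad, every such term is at most $i^{-1}e^{2-c_0r_i^2/2}$.

Let $\nu$ be the measure that puts mass $1/(j\sqrt{u_j})$ at $b_j$, for $j\le s$. If $a$ is bad, with $i$ and $w$ as in the definition, then
\[
\nu([b_i,a])\ge\sum_{j=k+1}^i\frac1{j\sqrt{u_j}}\ge\frac{w}{\sqrt{u_i+w}}\ge\sqrt{\frac{w}{2u_i}}\ge c(a-b_i).
\]
By the Hardy--Littlewood weak type inequality, the bad levels have Lebesgue measure at most $C\nu(\R)$. On them we use $L\le1$. At all other levels, the right side of \eqref{point} is at most
\[
Ce^{-c_0a^2u_1}+C\sum_{i\le s}i^{-1}e^{-c\sqrt{u_i}\,|a-b_i|},
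\]
whose integral is also at most $C\nu(\R)$.

Finally, $\nu(\R)\le C\log(es)/\sqrt{u_1}$. For $s\le\sqrt n$ this follows from $u_j\ge u_1/2$. For $s=n$, grouping the indices by $p=\lfloor u_j\rfloor$ gives $\nu(\R)\le C\sum_{p\le u_1}p^{-1/2}\le C\sqrt{u_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Since $L\le1=\rho(\infty)$, we may assume $\lambda_n\to\lambda<\infty$. Then $\log s=O(W)=O(\sqrt{u_1})$. Put
\[
\bar\mu=\frac{\log s}{W-4h}+h^{-1/2}\to\lambda,\qquad \bar\rho=\rho(\bar\mu),\qquad J=S_{t_--h}.
\]
Fix $\delta\in(0,1/8)$. All estimates below are uniform in $\theta\in\ell_0[s]$, and the constants do not depend on $\delta$.

By (A2) and $h^2/\log(es)\to\infty$, with probability tending to one we have $|\xi_i|\le a_0\sqrt{u_1}$ for all $i$, and $|\xi_i|\le h$ on the support of $\theta$. On this event,
\begin{equation}\label{ev1}
|J|\le\hat s\le s,\quad \hat\mu\le\bar\mu,\quad \hat s\,g_{\hat\mu}(t_-)\le e^{-\sqrt h},\quad y_i\vee z_i\le t_-\ \ (i\notin J).
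\end{equation}
Moreover, for $i\in J$, $y_i$ equals $y_i'=z_i+\operatorname{sign}(\theta_i)\xi_i$.

\emph{Step 1: a weighted count of errors.}
Let $\mu\le\bar\mu$ be a positive multiple of $h^{-1/2}$, and $g=g_\mu$. For $i\in J$ put $D_i=g(y_i')-g(z_i)$ and
\[
V_i=|D_i|-\bar\rho g(y_i')=(1-\bar\rho)(D_i)_++(1+\bar\rho)(-D_i)_+-\bar\rho g(z_i).
\]
Since $\log g$ is non-decreasing and $\bar\mu$-Lipschitz, \eqref{rho} gives
\[
\E V_i\le g(z_i)\big[(1-\bar\rho)q_{\bar\mu}+(1+\bar\rho)p_{\bar\mu}-\bar\rho\big]=0 .
\]
By symmetry, $\E g(y_i')\ge g(z_i)/2$.

Next, $\E D_i^2\le Cg(z_i)/h$. If $z_i\le t_+-h/2$, this holds because $\E D_i^2\le Cg(z_i)^2$ and $g(z_i)\le e^{-\sqrt h/2}$. Otherwise it follows from $g\le1$ and
\[
|\log g(y_i')-\log g(z_i)|\le h^{-1/2}|\xi_i|+\bar\mu|\xi_i|1\{|\xi_i|>h/2\}.
\]
Let $\Sigma=\sum_{i\in J}g(z_i)$. By Chebyshev's inequality,
\begin{equation}\label{ev2}
\sum_{i\in J}V_i\le\delta(1+\Sigma),\qquad \sum_{i\in J}g(y_i')\ge\Sigma/2-\delta(1+\Sigma)
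\end{equation}
with probability at least $1-C/(\delta^2h)$. There are $O(\sqrt h)$ values of $\mu$, so with probability tending to one \eqref{ev2} holds for all of them. From now on we work on the intersection of the two events, and take $g=g_{\hat\mu}$.

All integrals below are over $[t_-,t_+]$. By \eqref{ev1}, the normalizing constant of the density of $\hat t$ satisfies
\[
Z=\int(\hat N\vee1)\,dg\ge\Big(1\vee\sum_{i\in J}g(y_i)\Big)-e^{-\sqrt h}.
\]
Together with \eqref{ev2}, this gives $1+\Sigma\le CZ$ and, for large $n$,
\begin{equation}\label{main2}
\int|\hat S_t\triangle S_t|\,dg(t)\le\sum_{i\in J}|D_i|\le(\bar\rho+C\delta)Z .
\end{equation}
For $0<r<h$, the Lipschitz property of $\log g$ also gives
\begin{equation}\label{aux2}
\int\#\{i:|z_i-t|\le r\}\,dg(t)\le2\sinh(\bar\mu r)\Sigma,\qquad
\int N(t-r)\,dg(t)\le e^{\bar\mu r}\Sigma .
\end{equation}

\emph{Step 2: from thresholds to active sets.}
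Fix $t\in[t_-,t_+]$. Let $k=\hat N(t)\vee1\le s$, $a=t/\sqrt{u_k}$ and $k_*=|I_*(a)|$. We have $|\sqrt{u_j}-\sqrt{u_1}|\le C$ for $0\le j\le s$. Hence $a\le a_1$ for large $n$, and \eqref{level} gives $k_*\le N(t-r_0)$ for a constant $r_0$.

If $N(t-r_0)\le k/\delta$, then $a^2u_{k_*}\ge t^2-a_1^2\log(1/\delta)\ge(t-\delta)^2$ for large $n$. In this case $I_*(a)\subseteq S_{t-\delta}$.

Now let $j=N(t+\delta)$. If $j\ge\delta k$ and $j>k_*$, then \eqref{opt} with $T=S_{t+\delta}\setminus I_*(a)$ gives
\[
(t+\delta)^2\le a^2\,\frac{\ell(j)-\ell(k_*)}{j-k_*}\le a^2(u_j+1)\le t^2+a_1^2\log(e/\delta).
\]
This is impossible for large $n$, because $t\ge t_-\to\infty$. So in all cases $|S_{t+\delta}\setminus I_*(a)|\le\delta k$. Combining the two observations,
\[
k\,L(\hat S_t,I_*(a))\le|\hat S_t\triangle S_t|+\#\{i:|z_i-t|\le\delta\}+\delta k+\delta N(t-r_0),
\]
where the last term covers the case $N(t-r_0)>k/\delta$. Integrate against $dg/Z$ and use \eqref{main2} and \eqref{aux2}. The conditional risk given $X$ is at most $\bar\rho+C\delta$ on our event. Since $\delta$ is arbitrary, the theorem follows.
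\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Passing to subsequences, assume $\lambda_n\to\lambda<\infty$ and $a_1-a_0\to\Delta\in(0,\infty]$; the case $\lambda=\infty$ is trivial. Choose $\mu>\lambda$ with $\rho(\mu)<\rho(\lambda)+\varepsilon/3$. Choose $a_0\le\beta_0<\beta_1<a_0+(1-\lambda/\mu)\Delta$. If $\Delta=\infty$, then $\beta_0$ may be arbitrarily large, and it is specified in Step 5.

Let $B=\beta_1+1/\mu$. For $i\le j\le s$, definition \eqref{tau} gives
\begin{equation}\label{slope}
\begin{gathered}
\mu^{-1}\log(j/i)\le\tau_i-\tau_j\le B\log(j/i),\qquad \beta_0\sqrt{u_j}\le\tau_j\le Bu_j,\\
2n\Phi(-\tau_j)\le j\exp\{-(\beta_0^2/2-1)u_j\}.
\end{gathered}
\end{equation}
We also have $\tau_j/\sqrt{u_j}=\beta+\mu^{-1}(\sqrt{u_j}-u_s/\sqrt{u_j})$. This ratio lies between $\beta_0$ and $\beta_1+(a_1-a_0)\lambda_n/\mu$, so $\hat a\in[a_0,a_1]$ for large $n$. From index $i$ to index $j$ it decreases by at least $\mu^{-1}(\sqrt{u_i}-\sqrt{u_j})$. Write $k=\hat k\vee1$ and $k_*=|I_*(\hat a)|$. Since every $u_j\ge1$, we get
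\begin{equation}\label{gap}
\operatorname{sign}(k-j)\,\big(\tau_j-\hat a\sqrt{u_j}\big)\ge\mu^{-1}\big(\sqrt{1+|\log(j/k)|}-1\big),\qquad j\in[s].
\end{equation}

\emph{Step 1: a good event.}
Let $F(t)$ count how many of $n$ independent random variables exceed $t$. Then
\begin{equation}\label{band}
\PP\Big(\sup_t|F(t)^{1/4}-(\E F(t))^{1/4}|>b+1\Big)\le2/b^2,\qquad b>0 .
\end{equation}
For continuous laws, consider the points where $\E F=j^4$, $j=1,2,\dots$. There $|F^{1/4}-j|\le|F-j^4|/j^3$, which exceeds $b$ with probability at most $(bj)^{-2}$. Monotonicity between these points gives \eqref{band}. For general laws, subtract independent uniform $(0,\eta)$ variables and let $\eta\to0$.

Let $\hat O(t)=|S_t\cap\hat S_t|$, which counts the exceedances of $y_i\wedge z_i$, and let $m=u_1^{1/5}$. Let $\Omega_b$ be the event that:
\begin{itemize}
\item[(a)] $|F^{1/4}-(\E_\theta F)^{1/4}|\le b$ everywhere, for $F=\hat N$ and $F=\hat O$;
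\item[(b)] $|\xi_i|\le(b+2\sqrt{\log i})\wedge\sqrt{2u_1}$ for all $i$;
\item[(c)] $|z_i-\tau_1|>m$ for all $i\le m$.
\end{itemize}
Because $\beta$ is uniform, (c) fails with probability $O(m^2/\sqrt{u_1})=o(1)$. Hence $\liminf_n\inf_\theta\PP_\theta(\Omega_b)\to1$ as $b\to\infty$. On $\Omega_b$,
\begin{equation}\label{close}
\sup_t|M_{\check\theta}(t)^{1/4}-M_\theta(t)^{1/4}|\le2b+1 .
\end{equation}
It now suffices to fix $b$, take any sequence of signals in $\ell_0[s]$ and outcomes in $\Omega_b$, and prove that $\limsup L\le\rho(\mu)+\varepsilon/3$. The rest of the argument is deterministic, and we pass to subsequences freely.

\emph{Step 2: a priori bounds.}
For $\hat k<j\le s$, the definition of $\hat k$, monotonicity and \eqref{slope} give
\begin{equation}\label{zcheck}
\check z_j\le\Big(\frac1{j-\hat k}\sum_{\hat k<i\le j}\tau_i^2\Big)^{1/2}\le\Big(\frac1j\sum_{i\le j}\tau_i^2\Big)^{1/2}\le\tau_j+2B .
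\end{equation}
The last inequality uses $j^{-1}\sum_{i\le j}\log^2(j/i)\le2$. Therefore, for $k\le j\le s$,
\[
M_{\check\theta}(\tau_j)\le j+2\sum_{i>j}\Phi\big(2B-\mu^{-1}\log(i/j)\big)+2n\Phi(-\tau_j)\le Cj .
\]
By \eqref{close}, $N(\tau_j)\le2M_\theta(\tau_j)<C_1j$ for an integer constant $C_1\ge2$. Taking $j=\lfloor i/C_1\rfloor$, we obtain
\begin{equation}\label{tail}
z_i\le\tau_i+C,\qquad C_1k\le i\le s .
\end{equation}
If $k_*\ge1$, then $z_{k_*}>\hat a\sqrt{u_{k_*}}$. So \eqref{gap} and \eqref{tail} imply $k_*\le Ck$.

Suppose that $k$ stays bounded. Then the thresholds $\hat t$ and $\hat a\sqrt{u_{k_*}}$ are both $\tau_1+O(1)$, by \eqref{slope}. For $i\le m$, (b) and (c) put $y_i$ and $z_i$ on the same side of both thresholds. For $m<i\le s$,
\[
y_i\vee z_i\le\tau_1-\mu^{-1}\log i+2\sqrt{\log i}+C,
\]
which is below both thresholds. For $i>s$, $z_i=0$ and $y_i\le\sqrt{2u_1}$ are also below both. Hence $\hat I=I_*(\hat a)$ eventually. From now on we assume $k=\hat k\to\infty$.

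\emph{Step 3: the local limit.}
We may assume that
\[
s/k\to\bar x\in[1,\infty],\quad k_*/k\to x_*<\infty,\quad \hat t\to t_\infty\in[\beta_0,\infty],\quad \hat t/(2u_k)\to\gamma<\infty .
\]
By \eqref{slope}, either $t_\infty=\infty$ and $u_k\to\infty$, or $t_\infty<\infty$ and $n=O(k)$. For $x\in(0,\bar x)$ write $j=\lceil xk\rceil$. By Helly's selection theorem, we may also assume that
\[
z_j-\hat t\to Q(x),\qquad \check z_j-\hat t\to\check Q(x),\qquad \tau_j-\hat t\to Q_0(x),
\]
with non-increasing limits taking values in $[-\infty,\infty]$. The function $Q_0$ has the sign of $1-x$, and $\mu^{-1}|\log x|\le|Q_0(x)|\le B|\log x|$. By \eqref{zcheck} and \eqref{tail},
\begin{equation}\label{dom}
(z_j\vee\check z_j)-\hat t\le C-\mu^{-1}\log x,\qquad C_1\le x\le s/k .
\end{equation}

We claim that $Q=\check Q$ almost everywhere. If $t_\infty=\infty$, then $n\Phi(-\hat t-v)=o(k)$ for each fixed $v$, since $\beta_0>\sqrt2$. In both cases $M_\theta(\hat t+v)=O(k)$, so \eqref{close} gives $M_\theta(\hat t+v)-M_{\check\theta}(\hat t+v)=o(k)$.

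For $t_\infty=\infty$, \eqref{dom} and dominated convergence now yield
\[
\int_0^{\bar x}\Phi(Q(x)-v)\,dx=\int_0^{\bar x}\Phi(\check Q(x)-v)\,dx,\qquad v\in\R .
\]
The two sides are the Gaussian convolutions of $r\mapsto\mathrm{Leb}\{Q>r\}$ and $r\mapsto\mathrm{Leb}\{\check Q>r\}$. These functions are $O(1+e^{-\mu r})$, so they agree by uniqueness of the Laplace transform.

For $t_\infty<\infty$, we find instead that $|t_\infty+Q(x)+\xi_1|$ and $|t_\infty+\check Q(x)+\xi_1|$ have the same law when $x$ is uniform on $(0,\bar x)$ and independent of $\xi_1$. The masses at infinity agree. The symmetrized laws of the finite parts of $t_\infty+Q\ge0$ and $t_\infty+\check Q\ge0$ have the same Gaussian convolution, so they agree too. This proves the claim.

\emph{Step 4: identification of the active set.}
For $v\ge-t_\infty$ let $\psi(v)=v+v^2/(2t_\infty)$, read as $\psi(v)=v$ if $t_\infty=\infty$. This function is increasing. Subtract $\hat t^2$ from each of $z_j^2$, $\check z_j^2$, $\tau_j^2$, $\hat a^2d_j$, and divide by $2\hat t$. The four resulting functions of $x$ converge almost everywhere to
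\[
V=\psi(Q),\qquad V,\qquad T=\psi(Q_0),\qquad U=-\gamma\log x,
\]
respectively. The last two are dominated by $C(1+\log^2x)$. By \eqref{gap} and $\hat a\sqrt{u_j}/\hat t\ge(1+|\log(j/k)|)^{-1/2}$,
\begin{equation}\label{strict}
T>U\ \text{ on }(0,1),\qquad T<U\ \text{ on }(1,\bar x).
\end{equation}
The definition of $\hat k$ gives $\check z_k\ge\hat t\ge\check z_{k+1}$ (with $\check z_{n+1}=0$) and, in the limit,
\begin{equation}\label{touch}
\int_x^1V\ge\int_x^1T\quad(0\le x\le1),\qquad \int_1^xV\le\int_1^xT\quad(1\le x\le\bar x,\ x<\infty).
\end{equation}
To justify the passage to the limit, use monotonicity. For all but finitely many $x$, either the convergence is bounded on the range of integration, or the integral of $V$ is infinite with the required sign. The remaining $x$ follow by monotone convergence. In particular, $Q>0$ on $(0,1)$ and $Q<0$ on $(1,\bar x)$, so $N(\hat t)=k+o(k)$.

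Suppose $x_*>1$ and let $1<x<x_*$. By \eqref{opt}, $\sum_{xk<i\le k_*}(z_i^2-\hat a^2d_i)\ge0$. The normalized summands are bounded above, so Fatou's lemma gives $\int_x^{x_*}(V-U)\ge0$. Letting $x\downarrow1$ contradicts \eqref{strict} and \eqref{touch}.

Suppose $x_*<1$ and let $x_*<x<1$. Now $\sum_{k_*<i\le xk}(z_i^2-\hat a^2d_i)\le0$, and Fatou's lemma gives $\int_{x_*}^x(V-U)\le0$. Letting $x\uparrow1$ gives a contradiction again. Hence $x_*=1$, and
\begin{equation}\label{same}
|I_*(\hat a)\triangle S_{\hat t}|=o(k).
\end{equation}

\emph{Step 5: the number of errors.}
Let $\mathrm{FN}=N(\hat t)-\hat O(\hat t)$ and $\mathrm{FP}=\hat N(\hat t)-\hat O(\hat t)$. By (a), the functions $\hat N$ and $\hat O$ differ from their expectations by $o(k)$ at the point $\hat t$. With \eqref{dom}, this gives
\[
\limsup\frac{\mathrm{FN}}k\le\int_0^1\Phi(-Q),\qquad
\limsup\frac{\mathrm{FP}}k\le\int_1^{\bar x}\Phi(Q)+\limsup\frac{2n\Phi(-\hat t)}k .
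\]

We use a standard majorization inequality; see \cite{MOA}. Let $F,G\ge0$ on an interval starting at $0$, with $F$ non-decreasing and $\int_0^xF\ge\int_0^xG$ for all $x$. If $f$ is smooth, convex and decreases to $f(\infty)=0$, then $\int f(F)\le\int f(G)$. Indeed, where $F$ is finite, $f(G)-f(F)\ge-f'(F)(F-G)$. The weight $-f'(F)$ is non-negative and non-increasing, so integration by parts gives the claim.

Apply this to each half of \eqref{touch}, moving away from $x=1$. On $(0,1)$ take $f(v)=\Phi(-\psi^{-1}(v))$, which is convex on $[0,\infty)$ because $\psi^{-1}$ is concave. We get
\[
\int_0^1\Phi(-Q)\le\int_0^1\Phi(-Q_0)\le\int_0^1\Phi(\mu^{-1}\log x)\,dx=p_\mu .
\]
On $(1,\bar x)$ take $F=-V$, $G=-T$ and $f(v)=\Phi(-v)$. Since $Q\le V$ and $-t_\infty\le Q_0\le-\mu^{-1}\log x$,
\[
\int_1^{\bar x}\Phi(Q)\le\int_1^{\bar x}\Phi(T)\le
\int_1^\infty\Phi\Big(-\frac{\log x}{\mu}\max\Big\{\frac12,\,1-\frac{\log x}{2\mu t_\infty}\Big\}\Big)dx .
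\]
The last integral equals $q_\mu$ for $t_\infty=\infty$, and tends to $q_\mu$ as $t_\infty\to\infty$. By \eqref{slope}, it follows that $\limsup\mathrm{FP}/k\le q_\mu+\omega$. Here $\omega=0$ if $t_\infty=\infty$. In every case, $\omega$ is bounded by a function of $\mu$ and $\beta_0$ alone that vanishes as $\beta_0\to\infty$.

If $\Delta<\infty$, then $\log s=O(\sqrt{u_1})$, so $t_\infty=\infty$. If $\Delta=\infty$, we choose $\beta_0$ large enough for the last inequality below. Since $|\hat I|=k-\mathrm{FN}+\mathrm{FP}+o(k)$, \eqref{same} and \eqref{rho} give
\[
\limsup L\le\frac{p_\mu+q_\mu+\omega}{1-p_\mu+q_\mu+\omega}\le\rho(\mu)+\varepsilon/3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Put
\[
m=\lfloor s/W\rfloor,\quad h=u_m^{1/4},\quad t_-=a_0\sqrt{u_m},\quad t_+=a_1\sqrt{u_0},\quad t_0=t_--h .
\]
Since $u_m\ge\log W$, we have $h\to\infty$ and $t_0>0$ eventually. Since $\log s=O(W)$, we have $t_+-t_0\sim W$. Let $\lambda=\log(m/W^3)/(t_+-t_0)$ and $\rho=\rho(\lambda)$. Then
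\[
\lambda\sim\lambda_n',\qquad \lambda W\to\infty,\qquad \rho\sim\rho(\lambda_n'),\qquad \rho\asymp\lambda .
\]

Take the prior under which $\theta_i-t_0$, $i\le m$, are independent exponential variables with rate $\lambda$, and $\theta_i=0$ for $i>m$. Probabilities now refer to the joint law of the signal, the data and the randomization. By \eqref{level}, each $I_*(a)$ with $a\in[a_0,a_1]$ equals $S_t$ for some $t\in[t_-,t_+]$. On this interval,
\[
n_t=\E N(t)=me^{-\lambda(t-t_0)}\ge n_{t_+}=W^3 .
\]

\emph{Step 1: a fixed threshold.}
For $i\le m$ let $\pi_i=\PP(\theta_i>t\mid X_i)$ and $Y_i=\pi_i\wedge(1-\rho-\pi_i)$, so that $|Y_i|\le\pi_i$. For any selector,
\begin{equation}\label{decomp}
Z_t:=|\hat I\triangle S_t|-\rho|\hat I|\ge\sum_{i\le m}Y_i+\sum_{i\le m}\big(1-2\cdot1\{i\in\hat I\}\big)\big(1\{\theta_i>t\}-\pi_i\big).
\end{equation}
Given the data and the randomization, the $\theta_i$ are independent. Hence the second sum is centered. Both sums, and also $N(t)$, have variance at most $n_t$.

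Let $G(v)=\E e^{\lambda\xi_1}1\{\xi_1<v\}$. The density of $X_1$ is $\lambda e^{-\lambda(x-t_0)}G(x-t_0)$, and $\pi_1=G(X_1-t)/G(X_1-t_0)$. Since $Y_1=\pi_1-(2\pi_1-1+\rho)_+$,
\begin{equation}\label{mean}
m\E Y_1=n_t\Big[1-\int_\R\lambda e^{-\lambda v}\big(2G(v)-(1-\rho)G(v+t-t_0)\big)_+dv\Big].
\end{equation}
By symmetry of the noise, $(1-\rho)G(\infty)=\E e^{-\lambda|\xi_1|}=G(0)+G(0+)$. Replace $G(v+t-t_0)$ by $G(\infty)$ in \eqref{mean}. The integrand then vanishes for $v\le0$, and the integral becomes
\[
\int_0^\infty\lambda e^{-\lambda v}\Big(2\E e^{\lambda\xi_1}1\{0<\xi_1<v\}+\PP(\xi_1=0)\Big)dv=2\PP(\xi_1>0)+\PP(\xi_1=0)=1 .
\]
Since $t-t_0\ge h$, the replacement changes the integral by at most
\begin{align*}
&\int_\R\lambda e^{-\lambda v}\min\{2G(v),\,G(\infty)-G(v+h)\}\,dv\\
&\qquad\le2\lambda\int_{-\infty}^{-h/2}\PP(\xi_1<v)\,dv+\lambda\E\big[\xi_1e^{2\lambda\xi_1}1\{\xi_1\ge h/2\}\big]=o(\lambda).
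\end{align*}
Thus $m\E Y_1\ge-o(\lambda)n_t$, uniformly in $t\in[t_-,t_+]$.

\emph{Step 2: all thresholds at once.}
Let $\eta=\delta\lambda$, where the constant $\delta>0$ is small enough that $\eta\le1/2$. Consider the grid formed by $t_-$ and the points of $[t_-,t_+]$ at which $n_t=W^3(1+\eta)^j$, $j\ge0$. By \eqref{decomp}, Step 1 and Chebyshev's inequality, for large $n$,
\[
Z_t\ge-3\eta n_t\quad\text{and}\quad|N(t)-n_t|\le\eta n_t\qquad\text{at all grid points},
\]
except on an event of probability at most
\[
C\sum_{j\ge0}\frac1{\eta^2W^3(1+\eta)^j}\le\frac C{(\eta W)^3}\to0 .
\]
This bound does not depend on the selector. Outside that event, if $t$ lies between neighboring grid points $t'\le t''$, then $N(t')-N(t'')\le4\eta n_{t''}$. Hence
\[
Z_t\ge Z_{t''}-4\eta n_{t''}\ge-7\eta n_{t''}\ge-14\eta N(t).
\]
We also have $1\le N(t)\le|\hat I|+|\hat I\triangle S_t|$. It follows that
\[
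L(\hat I,S_t)\ge\frac{\rho-14\eta}{1+14\eta}\qquad\text{for all }t\in[t_-,t_+];
\]
for $\hat I=\varnothing$ the loss equals $1$. Since $\rho\asymp\lambda=O(1)$, the right side is at least $(1-\varepsilon)\rho(\lambda_n')$ for small $\delta$ and large $n$. The prior is supported on $\ell_0[s]$, which completes the proof.
\end{proof}

\end{document}
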